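\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbf E}
\newcommand{\En}{\mathcal E}
\newcommand{\I}{\mathcal I}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Construction of shallow nets of optimal size\\ for learning on curved manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chui, Lin and Zhou learn a regression function of smoothness $s\le1$ on a $d$-dimensional manifold at the rate $m^{-2s/(2s+d)}$, using three hidden layers and on the order of $m^{d/(2s+d)}$ weights. For $d\ge3$ and inputs of bounded density, we show that the number of weights can be divided by $\log m$, and that no net of bounded depth can save more. On a generic manifold of large codimension, least squares over nets with a single hidden layer achieves this saving. The reason is that on such a manifold, shallow nets with $N$ Heaviside or rectifier neurons approximate H\"older functions in $L^2$ with exact order $(N\log N)^{-s/d}$. The logarithm in the classical lower bound for shallow nets is therefore attained. The proof uses no bit extraction. It rests on a correlation inequality for sets defined by one polynomial of degree six.
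\end{abstract}

\section{Introduction}

Let $\X\subset\R^D$ be a compact connected $C^\infty$ submanifold of dimension $d$ without boundary. Chui, Lin and Zhou \cite{CLZ} built a net with three hidden layers that learns a regression function of H\"older smoothness $s\le1$ on $\X$, from $m$ samples, at the rate $m^{-2s/(2s+d)}$. A layer of square rectifiers flattens $\X$ chart by chart. Two Heaviside layers then cut the charts into about $m^{d/(2s+d)}$ cubes, on which the labels are averaged. The rate is minimax, so what remains to be improved is the depth and the size of the net. Depth is motivated in \cite{CLZ} by the inability of shallow nets to localize \cite{CLM}, and by the view that they fail on highly curved manifolds.

The question of size meets an old gap in approximation theory. With $N$ fixed cubes, or any fixed space of dimension $N$, the worst approximation error is at least of order $N^{-s/d}$. For shallow nets with $N$ free neurons, the classical upper bound is again $N^{-s/d}$, while the classical lower bound is $(N\log N)^{-s/d}$ \cite{Pet,MM,YZ}. Deep nets gain the logarithm by decoding many bits from one weight \cite{SYZ}. A shallow net only adds the outputs of its neurons and has no such mechanism.

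We prove that curvature supplies the logarithm. Let $d\ge3$, and let $\X$ be fully curved in the sense of Section~\ref{sec:con}, a condition that is generic once $D$ is large in terms of $d$. Then the worst-case $L^2$ error of shallow nets with $N$ neurons has exact order
$$(N\log N)^{-s/d}.$$
It follows that, for inputs of bounded density, least squares with $m^{d/(2s+d)}/\log m$ Heaviside neurons attains the minimax rate, with no logarithmic loss and no knowledge of charts. No architecture of bounded depth attains it with a smaller order of weights. On an arbitrary manifold, the same size is reached after a fixed block of square rectifiers that bends the manifold.

Section~\ref{sec:con} describes the construction and Section~\ref{sec:rate} states the theorems. Earlier work is discussed in Section~\ref{sec:rel}, and Section~\ref{sec:proof} contains all proofs.

\section{Construction of Shallow Nets}\label{sec:con}

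Throughout, $d\ge3$. We write $I_A$ for an indicator function, $\sigma_0=I_{[0,\infty)}$, and $\sigma_n(t)=\max\{t,0\}^n$ for $n\ge1$. The shallow nets with $N$ neurons form the class
$$\Sigma_N^n=\Big\{x\mapsto\sum_{i=1}^Nc_i\sigma_n(a_i\cdot x+b_i):\ a_i\in\R^D,\ b_i,c_i\in\R\Big\}.$$
Let $d_G$ be the geodesic distance on $\X$, $\mu$ the normalized volume, and $\exp_x:\R^d\to\X$ the exponential map in any orthonormal frame at $x$. The open ball of radius $t$ about $0\in\R^d$ is $B_t$, and $|A|$ is Lebesgue measure. Positive constants $c,C$ may change from line to line.

\subsection{Localized approximation on curved manifolds}

Fix $k=80d$. We call $\X$ \emph{fully curved} if, for all distinct $x,x'\in\X$, the restriction to $\X$ of an affine function on $\R^D$ can be given an arbitrary Taylor polynomial of order $k$ at $x$ (in a chart) together with an arbitrary value at $x'$.

\begin{proposition}\label{prop:gen}
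{\rm(a)} Let $\Phi(x)$ list the monomials of degrees $1,\dots,k+1$ in $x\in\R^D$. Then $\Phi(\X)$ is fully curved for every $\X$.

{\rm(b)} Let $D\ge\binom{d+k}{d}+2d$. For every $\X\subset\R^D$ and almost every polynomial map $p:\R^D\to\R^D$ of degree at most $k+1$ near the identity, $p(\X)$ is fully curved.
\end{proposition}

By (a), the round sphere embedded by its spherical harmonics of degree at most $k+1$ is fully curved. So is the flat torus embedded by trigonometric monomials of degree at most $k+1$.

A \emph{cell} is a set $A=\{z\in\R^d:p(z)>0\}$ that is contained in $B_1$, where $p$ is a polynomial of degree at most six. On a fully curved manifold, two neurons reproduce a small copy of any cell very accurately.

\begin{proposition}\label{prop:loc}
Let $\X$ be fully curved. There are $r_0,C>0$ such that for all $x\in\X$, $0<r\le r_0$ and cells $A$, some $g\in\Sigma_2^0$ satisfies
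$$\|g-I_{\exp_x(rA)}\|_{L^2(\mu)}\le Cr^{4d+4}.$$
\end{proposition}

\subsection{Overlapping cells}

Fix a radial $\theta\in C_c^\infty(B_{1/4})$ with $0\le\theta\le1$ and $\theta=1$ on $B_{1/8}$. The following inequality is the source of the logarithm.

\begin{proposition}\label{prop:key}
Let $R\ge2$, and let $f\in L^2(\R^d)$ be real and satisfy
\begin{equation}\label{hyp}
\Big|\int_Af\Big|\le(|A|+R^{-d})^{1/2}\qquad\text{for every cell }A.
\end{equation}
Then, with $C$ depending only on $d$ and $\theta$,
$$\int_{|\omega|\le R}|\widehat{\theta f}(\omega)|^2\,d\omega\le C\,\frac{R^d}{\log R}.$$
\end{proposition}

Testing against disjoint cubes of side $1/R$ would give only $CR^d$. The cells that do better are thin shells around the graph of a cubic polynomial, lying over a hyperbolic cross $\{|x_1x_2|\le L\}$. The cross contains up to $c\log R$ rectangles of equal area, and tilting the shell makes their contributions add up with the same sign. Two coordinates are needed for the cross and one for the graph, which is why $d\ge3$.

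\subsection{Learning via shallow nets}

Given a sample $\{(x_i,y_i)\}_{i=1}^m\subset\X\times[-M,M]$ with $m\ge2$, put
\begin{equation}\label{est}
N=\Big\lceil\frac{m^{d/(2s+d)}}{\log m}\Big\rceil,\qquad
g_m\in\arg\min_{g\in\Sigma_N^0}\sum_{i=1}^m(g(x_i)-y_i)^2,\qquad f_m=\pi_Mg_m,
\end{equation}
where $\pi_M$ truncates values to $[-M,M]$. A measurable minimizer exists, since a neuron has finitely many patterns on the sample.

Let $f_m^\Phi$ be the same estimator applied to the inputs $\Phi(x_i)$. Since $t^2=\sigma_2(t)+\sigma_2(-t)$ and $4ab=(a+b)^2-(a-b)^2$, the map $\Phi$ is computed exactly by a net of square rectifiers that depends only on $d$ and $D$. Both estimators thus have bounded depth and $O(N)$ weights.

\section{Learning Rate Analysis}\label{sec:rate}

Fix $0<s\le1$ and $c_0,M>0$. Let $\mathcal H^s$ consist of all $f:\X\to[-M,M]$ with $|f(x)-f(x')|\le c_0d_G(x,x')^s$. Our main result is the following.

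\begin{theorem}\label{thm:up}
Let $\X$ be fully curved and $n\ge0$. There is a constant $C$ such that, for all $N\ge2$,
$$\sup_{f\in\mathcal H^s}\ \inf_{g\in\Sigma_N^n}\|f-g\|_{L^2(\mu)}\le C(N\log N)^{-s/d}.$$
\end{theorem}

The classical capacity argument shows that this order is exact, and that finitely many further layers do not improve it.

\begin{theorem}\label{thm:low}
Let $\X$ be arbitrary. Let $\mathcal F$ be the class computed by a feedforward architecture with $W\ge2$ weights and biases, at most $L_0$ layers, and activations among $\sigma_0,\dots,\sigma_n$. Then
$$\sup_{f\in\mathcal H^s}\ \inf_{g\in\mathcal F\cup\pi_M\mathcal F}\|f-g\|_{L^2(\mu)}\ge c(W\log W)^{-s/d},$$
where $c>0$ depends only on $\X,s,c_0,M,L_0$ and $n$.
\end{theorem}

Now let the sample be drawn independently from a distribution $\rho$ on $\X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho$. Write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$, and fix $c_1\ge1$.

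\begin{assumption}\label{as1} $f_\rho\in\mathcal H^s$.\end{assumption}
\begin{assumption}\label{as2} $\rho_X\le c_1\mu$.\end{assumption}

\begin{theorem}\label{thm:learn}
If $\X$ is fully curved, then
$$\E\big[\|f_m-f_\rho\|_\rho^2\big]\le Cm^{-\frac{2s}{2s+d}}$$
uniformly under Assumptions \ref{as1} and \ref{as2}. For arbitrary $\X$, the same bound holds for $f_m^\Phi$. Conversely, if estimators with values in classes $\mathcal F\cup\pi_M\mathcal F$ as in Theorem~\ref{thm:low} satisfy such a uniform bound, then $W\ge c\,m^{d/(2s+d)}/\log m$.
\end{theorem}

\section{Related Work and Discussions}\label{sec:rel}

Approximation at the intrinsic dimension has been studied mainly for deep nets. See \cite{SCC,CLZ,SH,CJLZ} for manifolds, and \cite{NL} for variable width and depth on sets of small Minkowski dimension. For shallow nets on a Euclidean ball, the order $N^{-s/d}$ is proved in \cite{Pet} for $L^2$ and in \cite{YZ} for the uniform norm. Lower bounds of order $(N\log N)^{-s/d}$ appear in \cite{MM,YZ}. To our knowledge, Theorem~\ref{thm:up} gives the first domains on which shallow Heaviside or rectifier nets attain that lower bound. The hidden weights must depend on the target, since the Kolmogorov $N$-width of $\mathcal H^s$ has order $N^{-s/d}$. In particular, the gain is unavailable to a net whose hidden layers ignore the labels, as those of \cite{CLZ} do.

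The closest results with a logarithmic gain concern deep ReLU nets. Shen, Yang and Zhang \cite{SYZ} obtained it by bit extraction, with dozens of layers and growing fan-in. Nagler \cite{Nag} recently proved sharp approximation bounds for smooth functions and deduced the minimax regression rate without logarithms for deep nets. Theorem~\ref{thm:learn} makes the corresponding deduction for one hidden layer. Shallow threshold nets in fixed dimension $D\ge4$ are also known to have VC dimension of order $N\log N$ \cite{CMK}. That fact concerns specially placed finite sets and says nothing about the values between their points, so it yields no approximation rate.

Several tools below are borrowed. Riesz products over a hyperbolic cross go back to Hal\'asz \cite{Hal}. Step~1 of Lemma~\ref{lem:rec} adapts Temlyakov's trigonometric form \cite{Tem} of Talagrand's small ball inequality \cite{Tal}. It controls only first moments, which can be much smaller than second moments. The cubic graphs and the recursion over scales are introduced to overcome this. We pass from correlations to sparse sums by Maurey's sampling argument \cite{Pis}. Theorem~\ref{thm:low} follows Maiorov and Ratsaby \cite{MR}. Full curvature is a two-point version of the notion of a free map of order $k$ \cite{Gro}.

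Our results have limits. The second theorem of \cite{CLZ} allows any $\rho_X$ and concerns an explicit estimator, whereas we assume a bounded density and give no efficient algorithm for (\ref{est}). The dimension in Proposition~\ref{prop:gen}(b) is exponential in $d$ and has not been optimized. Some restriction on $d$ is necessary. On a compact analytic curve, a net in $\Sigma_N^0$ is a step function with $O(N)$ steps, so the order $N^{-s}$ cannot be improved. We leave the case $d=2$ open.

\section{Proofs of the main results}\label{sec:proof}

We begin with three lemmas that lead to Proposition~\ref{prop:key}. In them, $f$ satisfies (\ref{hyp}), constants are independent of $f$ and $R$, and
$$f_R(z)=R^{-d/2}(\theta f)(z/R).$$

\begin{lemma}\label{lem:test}
Let $\Theta:\R^d\to\R^n$, $n\le d+1$, be a polynomial map of degree at most three, under which every unit ball has a preimage of measure at most $V$, where $V\ge1$. Then for every Schwartz function $H$ on $\R^n$,
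$$\Big|\int H(\Theta(z))f_R(z)\,dz\Big|\le CV^{1/2}\sum_{|\alpha|\le4d+2}\|\partial^\alpha H\|_1.$$
\end{lemma}

\noindent{\bf Proof.} Put $n'=n+d$ and $H^*=H\otimes\theta$. Multiplying the radial fundamental solution of $\Delta^{n'}$ on $\R^{n'}$ by a radial cutoff gives radial $C^1$ functions $\gamma_1,\gamma_2$, supported in the ball of radius $1/2$, such that $\Delta^{n'}\gamma_1+\gamma_2$ is the Dirac mass. Thus
$$H^*=\gamma_1*\Delta^{n'}H^*+\gamma_2*H^*.$$
Each $\gamma_i$ is an integral of indicators of concentric balls against a finite signed measure. Hence $H^*$ is an integral of indicators of open balls $B$, of radius at most $1/2$ and centered in the support of $H^*$, against a measure of total variation at most $C\sum_{|\alpha|\le4d+2}\|\partial^\alpha H\|_1$. For each such $B$, the set $\{z:(\Theta(Rz),z)\in B\}$ is a cell of measure at most $VR^{-d}$. The integral in question equals $R^{d/2}\int H^*(\Theta(Rz),z)f(z)\,dz$, so (\ref{hyp}) gives the claim. $\Box$

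\medskip
Put $d'=d-1$ and write $z=(x,y)\in\R^{d'}\times\R$. Choose $\varphi$ with $\hat\varphi$ smooth, real and even, equal to $1$ on $\{|\omega_d|\ge1,\ |\omega|_\infty\le2\}$ and supported in $\{|\omega_d|\ge\frac12,\ |\omega|_\infty\le3\}$. Set $u=\varphi*f_R$. Averaging over translations shows that Lemma~\ref{lem:test} also holds with $u$ in place of $f_R$. Moreover,
\begin{equation}\label{decay}
|u|\le C,\qquad |u(z)|\le C_n|z|^{-n}\quad\text{for }|z|\ge R/2\text{ and every }n.
\end{equation}
The first bound is Lemma~\ref{lem:test} with $\Theta=z-\cdot$ and $H=\varphi$. For the second, $f_R$ is supported in $B_{R/4}$, so we may take $H=\varphi\,(1-\theta(\cdot/|z|))$ instead.

For a real window $\psi$ and a real polynomial $Q$ of degree at most three on $\R^{d'}$, define
\begin{equation}\label{F}
F_\psi(Q)=\int\psi(x)u(x,Q(x))\,dx=\iint_{\frac12\le|\xi|\le3}\psi(x)\tilde u(x,\xi)e^{i\xi Q(x)}\,d\xi\,dx.
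\end{equation}
Here $\tilde u$ is the suitably normalized Fourier transform in $y$. Since $\hat u\in L^1$ and our windows are bounded with compact support, the integrals converge absolutely. For a fixed Schwartz function $\eta$ with $\hat\eta=1$ on $[-3,3]$, we also have
\begin{equation}\label{F2}
F_\psi(Q)=\iint\psi(x)\eta(Q(x)-y)u(x,y)\,dx\,dy.
\end{equation}
An \emph{$\ell$-bump at $x_0$} is a function $\psi_0((\cdot-x_0)/\ell)$, where $\psi_0$ is smooth, supported in $[-1,1]^{d'}$, and has all derivatives of orders $0,\dots,4d+2$ bounded by $1$. By (\ref{F2}) and Lemma~\ref{lem:test} with $\Theta=((x-x_0)/\ell,Q(x)-y)$,
\begin{equation}\label{apriori}
|F_\psi(Q)|\le C\ell^{d'/2}\qquad\text{for all $\ell\ge1$, all $\ell$-bumps $\psi$ and all $Q$.}
\end{equation}
Let $\I=\{\alpha\in\mathbb N_0^{d'}:|\alpha|\le3\}$, let $q_t(x)=\sum_{\alpha\in\I}t_\alpha x^\alpha$, and put $\Lambda_\ell=\ell^5/R^4$. Define
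$$\En(\ell)=\sup\ \ell^{-d'}\int_{[-1,1]^{\I}}F_\psi\Big(Q_0+\Lambda_\ell\,q_t\Big(\frac{\cdot-x_0}\ell\Big)\Big)^2dt,$$
the supremum being over all $x_0$, all $\ell$-bumps $\psi$ at $x_0$, and all $Q_0$ of degree at most three. By (\ref{apriori}), $\En(\ell)\le C$. Since $Q_0$ is arbitrary, the cube $[-1,1]^\I$ may be replaced by any translate.

\begin{lemma}\label{lem:start}
$\|u\|_2^2\le CR^d\En(R)+C$.
\end{lemma}

\noindent{\bf Proof.} Let $\psi$ be a fixed multiple of an $R$-bump at $0$, with $0\le\psi\le1$ and $\psi=1$ on $[-R/2,R/2]^{d'}$. Fix $Q_2=R\sum_{|\alpha|\ge2}t_\alpha(x/R)^\alpha$ with $|t_\alpha|\le1$, and put $F(a_0,a)=F_\psi(a_0+a\cdot x+Q_2)$. Substituting $\tau=\xi x$ in (\ref{F}) and using Plancherel's theorem and (\ref{decay}), we get
$$\iint F^2\,da_0\,da=c\iint\psi^2|\tilde u|^2|\xi|^{-d'}dx\,d\xi\ge c\|u\|_2^2-C.$$

We discard two parts of the left side. Suppose that $|a|\ge C_1$, with $C_1$ large. For $(\omega',\xi)$ in the support of $\hat u$, repeated integration by parts gives
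$$\Big|\int\psi(x)e^{i(\omega'\cdot x+\xi a\cdot x+\xi Q_2(x))}dx\Big|\le C_nR^{d'}(R|a|)^{-n}.$$
By Plancherel's theorem in $a_0$ and the Cauchy--Schwarz inequality in $\omega'$, it follows that $\int F^2da_0\le C_nR^{2d'}(R|a|)^{-2n}\|u\|_2^2$. Since $\|u\|_2^2\le CR^d$ by (\ref{decay}), this part contributes $O(1)$. If instead $|a|\le C_1$ and $|a_0|\ge C_2R$ with $C_2$ large, then (\ref{decay}) gives $|F|\le C_nR^{d'}|a_0|^{-n}$, which again contributes $O(1)$.

In what remains, $(a_0/R,a)$ lies in boundedly many cubes of side two. Averaging over $Q_2$ bounds this part by $CR\cdot R^{d'}\En(R)$. $\Box$

\begin{lemma}\label{lem:rec}
Let $\kappa=1/(16d)$ and $b=10^4$. Let $R$ be sufficiently large, let $J\ge1$ be an integer, and put $\delta=b^{-2J}$. If $R^{1-\kappa}\le\delta\ell<\ell\le R$, then
$$\En(\ell)\le\tfrac14\En(\delta\ell)+C/J.$$
\end{lemma}

\noindent{\bf Proof.} Since $\En\le C$, we may assume that $J$ exceeds a large constant. Write $\ell'=\delta\ell$ and $\Lambda=\Lambda_\ell$, so that
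\begin{equation}\label{scales}
\delta\ge R^{-\kappa},\qquad\Lambda\ge R^{1-5\kappa},\qquad\ell/\Lambda\le R^{4\kappa},\qquad\Lambda_{\ell'}=\delta^5\Lambda.
\end{equation}
Fix $Q_0$ and an $\ell$-bump $\psi$. We translate its center to $0$; the decay in (\ref{decay}) is no longer needed. Fix a Schwartz probability density $\chi$ on $\R^\I$ that is positive on $[-1,1]^\I$ and has $\hat\chi$ supported in $[-1,1]^\I$. Draw $t$ from $\chi$, put $Q=Q_0+\Lambda q_t(\cdot/\ell)$, and regard each $F_\vartheta(Q)$ as a function $F_\vartheta$ of $t$. It suffices to bound $\ell^{-d'}\E F_\psi^2$. By the support of $\hat\chi$,
\begin{equation}\label{orth}
\E\,e^{i\sum_\nu\xi_\nu Q(x^\nu)}=0\quad\text{unless}\quad\Big|\sum_\nu\xi_\nu p(x^\nu/\ell)\Big|\le\frac{\|p\|}\Lambda\ \text{ whenever }\deg p\le3,
\end{equation}
where $\|p\|$ is the sum of the moduli of the coefficients.

For $1\le j\le J$, set
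$$\ell_{j1}=\ell b^{-j},\qquad\ell_{j2}=\ell b^{j-J-1},\qquad L=\ell_{j1}\ell_{j2},\qquad v=L\ell^{d'-2}\ge\delta\ell^{d'}.$$
The numbers $L$ and $v$ do not depend on $j$. Fix smooth functions $\phi,\phi_0:\R\to[0,1]$, with $\phi\not\equiv0$ supported in $[\frac12,1]$, and with $\phi_0$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. The rectangles and the cross are represented by the windows
\begin{align*}
\psi_j(x)&=\phi(x_1/\ell_{j1})\,\phi(x_2/\ell_{j2})\prod_{i\ge3}\phi(x_i/\ell),\\
\Psi(x)&=\phi_0(x_1x_2/L)\,\phi_0(x_1/\ell)\,\phi_0(x_2/\ell)\prod_{i\ge3}\phi(x_i/\ell).
\end{align*}
Note that $\|\psi_j\|_2^2=cv$. For $\zeta\in[-2\ell,2\ell]^{d'}$, put $F_{j,\zeta}=F_{\psi_j(\cdot-\zeta)}$. We estimate three moments of $F_{j,\zeta}$ and then compare them.

\medskip
{\it Step 1: First moment estimation.} We claim that, for each $\zeta$,
\begin{equation}\label{m1}
\sum_{j=1}^J\E|F_{j,\zeta}|\le C(Jv)^{1/2}.
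\end{equation}
Put $F=F_{\Psi(\cdot-\zeta)}$ and $\bar x=x-\zeta$. Under $\Theta=(\bar x/\ell,\bar x_1\bar x_2/L,Q(x)-y)$, the preimage of any unit ball has measure at most
$$C\ell^{d'-2}\int_{-\ell}^\ell\min\{\ell,L/|w|\}\,dw\le CJv.$$
By (\ref{F2}) and Lemma~\ref{lem:test}, $\|F\|_\infty\le C(Jv)^{1/2}$.

For $a=(a_0,a_1,a_2)$, adding $a_0+a_1\bar x_1+a_2\bar x_2$ to $Q$ translates $t$ by a vector $\iota(a)$. The map $\iota$ is linear and injective, and $|\iota(a)|\le C(|a_0|+\ell|a_1|+\ell|a_2|)/\Lambda$. Fix an even smooth real function $\phi_1$, equal to $1$ for $\frac12\le|\xi|\le3$ and supported in $\frac14\le|\xi|\le4$. Define real kernels $K_j$ on $\R^3$ by
$$\widehat{K_j}(\xi,\tau_1,\tau_2)=\phi_1(\xi)\,\phi\Big(\frac{\tau_1}{\xi\ell_{j1}}\Big)\phi\Big(\frac{\tau_2}{\xi\ell_{j2}}\Big).$$
They are dilates of one Schwartz function and have a common $L^1$ norm $C_3$. By (\ref{F}),
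\begin{equation}\label{conv}
\int K_j(a)F(t-\iota(a))\,da=F_{j,\zeta}(t).
\end{equation}
Put
$$h_j(t)=C_3^{-1}\int K_j(a)\sgn F_{j,\zeta}(t+\iota(a))\,da,\qquad\Pi=\prod_{j=1}^J(1+h_j).$$
Then $|h_j|\le1$, so $\Pi\ge0$.

Restrict these functions to a coset $t+\iota(\R^3)$ and consider their spectra as functions of $a$. On the spectrum of $F$ we have $|\tau_1\tau_2|\le18L$. On that of $h_j$ we have $\ell_{ji}/8\le|\tau_i|\le4\ell_{ji}$ for $i=1,2$. On that of $\chi$ we have $|\tau_i|\le C\ell/\Lambda$, which by (\ref{scales}) is negligible compared with every $\ell_{ji}$. Let $S\subset\{1,\dots,J\}$ have least element $j$ and greatest element $j'$. By lacunarity, the spectrum of $\chi\prod_{i\in S}h_i$ satisfies
$$|\tau_1|\ge\ell_{j1}/16,\qquad|\tau_2|\ge\ell_{j'2}/16.$$
It therefore omits the origin. If $|S|\ge2$, it lies in $\{|\tau_1\tau_2|\ge bL/256\}$, and $b/256>18$. Integrating first along the cosets, we obtain
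$$\E\Pi=1,\qquad\E[F\Pi]=\E F+\sum_j\E[Fh_j].$$
Thus $\sum_j\E[Fh_j]\le2\|F\|_\infty$. On the other hand, changing variables and using (\ref{conv}) gives
$$\big|C_3\E[Fh_j]-\E|F_{j,\zeta}|\big|\le\|F\|_\infty\int|K_j(a)|\,\|\chi(\cdot-\iota(a))-\chi\|_1\,da\le C\|F\|_\infty\frac{b^J}\Lambda.$$
Since $Jb^J\le\Lambda$, summing over $j$ proves (\ref{m1}).

\medskip
{\it Step 2: Second moment estimation.} Let $\E_\zeta$ be the average over $\zeta\in[-2\ell,2\ell]^{d'}$. We claim that, for each $j$,
\begin{equation}\label{m2}
\ell^{-d'}\E F_\psi^2\le Cv^{-1}\E_\zeta\E F_{j,\zeta}^2+CR^{-1/4}.
\end{equation}
For $x,x'\in\Omega=[-3\ell,3\ell]^{d'}$, put
$$\mathcal K(x,x')=\E\big[u(x,Q(x))\,u(x',Q(x'))\big],\qquad\varrho(x)=\int_\Omega\mathcal K(x,x')\,dx'.$$
By (\ref{decay}), $|\mathcal K|\le C$. Applying (\ref{orth}) to affine functions $p$ that vanish at $x'/\ell$ shows that $\mathcal K(x,x')=0$ unless $|x-x'|\le CR^{4\kappa}$.

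The function $U_j=(4\ell)^{d'}\|\psi_j\|_2^{-2}\,\E_\zeta\psi_j(\cdot-\zeta)^2$ takes values in $[0,1]$, equals $1$ on $[-\ell,\ell]^{d'}$, and has Lipschitz constant at most $C/\ell'$. In particular $U_j\ge\psi^2$. Let $\vartheta$ be any of the windows $\psi$, $\psi_j(\cdot-\zeta)$ and $(U_j-\psi^2)^{1/2}$. It is supported in $\Omega$ and bounded by $1$, and it varies by at most $C(R^{4\kappa}/\ell')^{1/2}$ over distances $CR^{4\kappa}$. Hence
\begin{align*}
\Big|\E F_\vartheta^2-\int\vartheta^2\varrho\Big|
&=\Big|\iint_{\Omega^2}\vartheta(x)\big(\vartheta(x')-\vartheta(x)\big)\mathcal K(x,x')\,dx\,dx'\Big|\\
&\le C\ell^{d'}R^{4\kappa d'+(5\kappa-1)/2}\le CvR^{-1/4}.
\end{align*}
Since $\E F_\vartheta^2\ge0$, the first and third windows give $\E F_\psi^2\le\int U_j\varrho+CvR^{-1/4}$. The second, averaged over $\zeta$, gives
$$(4\ell)^{-d'}\|\psi_j\|_2^2\int U_j\varrho\le\E_\zeta\E F_{j,\zeta}^2+CvR^{-1/4}.$$
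These two inequalities prove (\ref{m2}).

\medskip
{\it Step 3: Fourth moment estimation.} We claim that, for all $j$ and $\zeta$,
\begin{equation}\label{m4}
\E F_{j,\zeta}^4\le Cv^2\big(\En(\ell')^2+\delta\big).
\end{equation}
A smooth partition of unity writes $\psi_j(\cdot-\zeta)$ as a sum of $n_0\le Cv(\ell')^{-d'}$ bounded multiples of $\ell'$-bumps, supported in $\Omega$ and centered at points $\beta\in\ell'\mathbb Z^{d'}$. Correspondingly, $F_{j,\zeta}=\sum_\beta F_\beta$. Call two centers \emph{near} if their distance is less than $10d\ell'$, and \emph{far} otherwise. We expand products of four terms by (\ref{F}), with integration variables $(x^\nu,\xi_\nu)$, $1\le\nu\le4$, and put $w^\nu=x^\nu/\ell$.

Suppose that $\beta_1$ is far from each of $\beta_2,\beta_3,\beta_4$. The cubic polynomial
$$p(w)=\prod_{\nu=2}^4\big[(w-w^\nu)\cdot(w^1-w^\nu)\big]$$
has $\|p\|\le C$, vanishes at $w^2,w^3,w^4$, and satisfies $p(w^1)\ge\delta^6$. By (\ref{scales}), $\delta^6\Lambda$ is large. So (\ref{orth}) gives $\E[F_{\beta_1}F_{\beta_2}F_{\beta_3}F_{\beta_4}]=0$.

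Next let $\beta,\beta'$ be far, and consider $\E[F_\beta^2F_{\beta'}^2]$, with $x^1,x^2$ belonging to $\beta$ and $x^3,x^4$ to $\beta'$. Let $e$ be the unit vector along $\beta-\beta'$ and put
$$p_0(w)=[e\cdot(w-w^3)]\,[e\cdot(w-w^4)].$$
Then $p_0(w^1)\ge\delta^2$. Apply (\ref{orth}) first to the components of $p_0(w)(w-w^2)$ and then to $p_0$. A term with nonzero expectation must satisfy
$$|w^1-w^2|\le\frac C{\delta^2\Lambda},\qquad|\xi_1+\xi_2|\le\frac C{\delta^4\Lambda}.$$
For such a term and every $\alpha\in\I$,
\begin{equation}\label{lowfreq}
\Lambda_{\ell'}\Big|\sum_{\nu=1}^2\xi_\nu\Big(\frac{x^\nu-\beta}{\ell'}\Big)^\alpha\Big|\le C\delta^5\Lambda\Big(|\xi_1+\xi_2|+\frac{|w^1-w^2|}\delta\Big)\le C\delta\le1.
\end{equation}
The same holds for the other pair. Fix a real Schwartz function $G$ on $\R^\I$ with $\hat G=1$ on $[-1,1]^\I$, and put
$$T_\beta(Q)=\int G(t')\,F_\beta\Big(Q+\Lambda_{\ell'}q_{t'}\Big(\frac{\cdot-\beta}{\ell'}\Big)\Big)^2dt'.$$
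By (\ref{lowfreq}), this smoothing leaves every term with nonzero expectation unchanged, so $\E[F_\beta^2F_{\beta'}^2]=\E[T_\beta T_{\beta'}]$. Splitting $\R^\I$ into cubes of side two shows that $|T_\beta|\le C(\ell')^{d'}\En(\ell')$ everywhere. Hence
\begin{equation}\label{pairs}
\E[F_\beta^2F_{\beta'}^2]\le C(\ell')^{2d'}\En(\ell')^2.
\end{equation}

Now expand $(\sum_\beta F_\beta)^4$, and join two of the four positions when their centers are near. Terms with an isolated position have mean zero. There are $O(n_0)$ terms with a connected graph, each at most $C(\ell')^{2d'}$ by (\ref{apriori}). The remaining $O(n_0^2)$ terms consist of two near pairs that are far from each other. For them we use $2|F_{\beta_1}F_{\beta_2}|\le F_{\beta_1}^2+F_{\beta_2}^2$ on each pair, followed by (\ref{pairs}). Since $(\ell')^{d'}\le\delta v$, this proves (\ref{m4}).

\medskip
{\it Step 4: Comparison of the moments.} By (\ref{m1}), some $j$ satisfies $\E_\zeta\E|F_{j,\zeta}|\le C(v/J)^{1/2}$. Apply H\"older's inequality $\E Z^2\le(\E|Z|)^{2/3}(\E Z^4)^{1/3}$ jointly in $(\zeta,t)$. With (\ref{m2}) and (\ref{m4}), and after taking the supremum over $\psi$ and $Q_0$, we find
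$$\En(\ell)\le CJ^{-1/3}\big(\En(\ell')^2+\delta\big)^{1/3}+CR^{-1/4}\le\tfrac14\En(\ell')+C/J.$$
The last step uses Young's inequality, $\delta=b^{-2J}$ and $J\le\log R$. $\Box$

\medskip
\noindent{\bf Proof of Proposition \ref{prop:key}.} For large $R$, let $i_0$ be the largest integer with $b^{4\cdot2^{i_0}}\le R^\kappa$, so that $2^{i_0}\ge c\log R$. Starting from $\ell=R$, apply Lemma~\ref{lem:rec} successively with $J=2^{i_0},2^{i_0-1},\dots,1$. All scales stay above $R^{1-\kappa}$. Since $\En\le C$,
$$\En(R)\le C\sum_{i=0}^{i_0}4^{-i}2^{i-i_0}+C4^{-i_0}\le\frac C{\log R}.$$
For bounded $R$ this estimate is trivial. Lemma~\ref{lem:start} now gives $\|u\|_2^2\le CR^d/\log R$. Undoing the dilation and letting each coordinate play the role of $y$, we get
$$\int_{R\le|\omega|_\infty\le2R}|\widehat{\theta f}|^2\le CR^d/\log R.$$
Condition (\ref{hyp}) persists when $R$ is decreased, so we may sum this bound over $R,R/2,\dots$, down to a value in $[2,4)$. For $|\omega|_\infty\le4$, Lemma~\ref{lem:test} with $R=2$ gives $|\widehat{\theta f}(\omega)|\le C$. The proposition follows. $\Box$

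\medskip
\noindent{\bf Proof of Proposition \ref{prop:gen}.} Orthogonal projection onto the tangent space is a chart near $x$. Hence polynomials of degree at most $k$ on $\R^D$ realize all Taylor polynomials of order $k$ at $x$. The polynomial $((\cdot-x)\cdot(x'-x))^{k+1}$ has zero Taylor polynomial at $x$ and does not vanish at $x'$. This proves (a).

For (b), $p$ is an embedding of $\X$ when it is near the identity. For $x\ne x'$, consider the derivatives of orders $1,\dots,k$ at $x$ in a chart, together with the difference of the values at $x'$ and $x$. Applying these $n_1=\binom{d+k}d$ functionals to the components of $p$ gives an $n_1\times D$ matrix. Full curvature of $p(\X)$ means that this matrix always has rank $n_1$. By (a), for fixed $(x,x')$ the matrix is a surjective linear function of $p$. The matrices of smaller rank form finitely many submanifolds of codimension at least $D-n_1+1>2d$, whereas the pairs $(x,x')$ have dimension $2d$. By the parametric transversality theorem, almost every $p$ avoids these submanifolds for all pairs. $\Box$

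\medskip
\noindent{\bf Proof of Proposition \ref{prop:loc}.} We may assume that $A=\{p>0\}$ is nonempty and that $\sup_{B_1}|p|=1$. Use the normal coordinates $w$ given by $\exp_x$, and measure affine functions by the Euclidean norm of their coefficients. By compactness, the maps from affine functions to Taylor polynomials have uniformly bounded right inverses. Since $k$ is even, there are affine functions $E_0$ and $P$, of norms at most $C$ and $Cr^{-6}$, whose Taylor polynomials at $x$ are $|w|^k$ and $p(w/r)$. Draw $E_1$ uniformly from the unit ball of the affine functions with zero Taylor polynomial at $x$. Put
$$E=E_0+E_1,\qquad\lambda=r^{8d+14},\qquad g=\sigma_0(\lambda P-E)-\sigma_0(-E).$$

By Taylor's theorem there is $r_0\in(0,1)$, below the injectivity radius and depending only on $\X$, such that for $0<|w|\le r_0$ we have $E>0$ and
$$\lambda P-E=\lambda p(w/r)-\varepsilon(w),\qquad\tfrac12|w|^k\le\varepsilon(w)\le2|w|^k.$$
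In this region $g=I_{\exp_x(rA)}$, except possibly where $w/r\in B_1$ and $0<p(w/r)\le2r^k/\lambda$. The Remez inequality \cite{BG} gives $|\{z\in B_1:|p(z)|\le\epsilon\}|\le C\epsilon^{1/6}$. The exceptional set thus has measure at most $Cr^{(72d-14)/6}\le Cr^{8d+8}$.

If $d_G(x,x')\ge r_0$, then $g(x')\ne0$ implies $|E(x')|\le\lambda|P(x')|\le Cr^{8d+8}$. By full curvature and compactness, the functional $E_1\mapsto E_1(x')$ has norm at least $c$ for all such pairs. So $E(x')$ has a bounded probability density. By Fubini's theorem, for some $E_1$ the set of these $x'$ has measure at most $Cr^{8d+8}$. Since $|g|\le1$, the claim follows. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:up}.} Let $f\in\mathcal H^s$, let $r$ be small, and put $R=r^{-3}$.

{\it Step 1: Decomposition.} Take a maximal $r/32$-separated set $\{x_\nu\}\subset\X$. It has $O(r^{-d})$ points, and the geodesic balls of radius $r$ about them have bounded overlap. Choose a partition of unity $\{\vartheta_\nu\}$ subordinate to the balls of radius $r/8$, with derivatives of order $i$ bounded by $C_ir^{-i}$. Define $f_\nu(z)=(f\vartheta_\nu)(\exp_{x_\nu}(rz))$ on $B_1$, and extend it by zero.

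Writing $f=f(x_\nu)+(f-f(x_\nu))$ splits $f_\nu$ into two functions supported in $B_{1/8}$. The first has bounded $C^d$ norm, and the second has $s$-H\"older constant at most $Cr^s$. Hence $\|f_\nu\|_2\le C$ and
\begin{equation}\label{tail}
\|\hat f_\nu\|_{L^2(|\omega|\ge t)}\le C(t^{-d}+r^st^{-s}),\qquad t\ge1.
\end{equation}
Let $f_\nu^R$ be the part of $f_\nu$ with frequencies $|\omega|\le R$. Since $\theta f_\nu=f_\nu$, we have $\|f_\nu-\theta f_\nu^R\|_2\le Cr^{4s}$.

{\it Step 2: Approximation by cells.} Let $\tilde f$ be any function satisfying (\ref{hyp}). Split the frequencies into dyadic shells, and use Proposition~\ref{prop:key} and (\ref{tail}) on each. Summing over $t=R,R/2,\ldots\ge2$, we get
$$|\langle\tilde f,\theta f_\nu^R\rangle|\le C\sum_t\frac{t^{d/2}}{\sqrt{\log t}}\,(t^{-d}+r^st^{-s})\le C\,\frac{r^sR^{d/2-s}}{\sqrt{\log R}}=:\Gamma.$$
Here we used $d/2-s\ge\frac12$ and $r^sR^{d/2-s}\ge R^{1/6}$. By the bipolar theorem, $\theta f_\nu^R/\Gamma$ lies in the closed convex hull, in $L^2(\R^d)$, of the functions $\pm(|A|+R^{-d})^{-1/2}I_A$, where $A$ ranges over cells.

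These functions have norm at most one. Approximate $\theta f_\nu^R/\Gamma$ by a finite convex combination of them, and average $n_2=\lceil R^d/\log R\rceil$ independent draws from that combination. The average has mean square error at most $1/n_2$. We obtain cells $A_{\nu i}$ and numbers $c_{\nu i}$ with
$$\Big\|f_\nu-\sum_{i=1}^{n_2}c_{\nu i}I_{A_{\nu i}}\Big\|_2\le Cr^{4s}+\frac{2\Gamma}{\sqrt{n_2}}\le Cr^{4s},\qquad\sum_i|c_{\nu i}|\le\Gamma R^{d/2}\le CR^d.$$
The errors are supported in $B_1$. Transporting them to $\X$ and using bounded overlap gives
$$\Big\|f-\sum_{\nu,i}c_{\nu i}I_{\exp_{x_\nu}(rA_{\nu i})}\Big\|_{L^2(\mu)}\le Cr^{4s},\qquad\sum_{\nu,i}|c_{\nu i}|\le Cr^{-4d}.$$

{\it Step 3: Realization by neurons.} Replace each indicator by the two neurons of Proposition~\ref{prop:loc}. This adds an error of at most $Cr^{-4d}r^{4d+4}\le Cr^{4s}$, and the resulting net has at most $Cr^{-4d}/\log(1/r)$ neurons. Choose $r^{-4d}=cN\log N$ with $c$ small. For large $N$ the net lies in $\Sigma_N^0$ and has error at most $C(N\log N)^{-s/d}$. Bounded values of $N$ are absorbed into the constant.

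For $n\ge1$, the Heaviside function is the bounded pointwise limit
$$\sigma_0(t)=\lim_{\lambda\to\infty}\frac1{n!}\sum_{i=0}^n(-1)^i\binom ni\sigma_n(\lambda t+n-i).$$
So $\Sigma_N^0$ lies in the $L^2(\mu)$ closure of $\Sigma_{(n+1)N}^n$, and the theorem holds for every $n$. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:low}.} We use two known facts. The pseudo-dimension of $\mathcal F$, and hence of every truncation of $\mathcal F$, is at most $V=CW\log W$ \cite{BMM}. A class with values in $[-a,a]$ and pseudo-dimension at most $V$ contains at most $(C/\epsilon)^{CV}$ functions that are $\epsilon a$-separated in $L^2$ of a probability measure, for $0<\epsilon\le1$ \cite{Hau}.

Take $K$ disjoint geodesic balls of radius $h=cK^{-1/d}$, with centers $x_i$. For small $c'$, all the functions
$$c'\sum_{i=1}^K\pm\max\{h-d_G(\cdot,x_i),0\}^s$$
belong to $\mathcal H^s$ and are bounded by $a=c'h^s\le M$. By the Gilbert--Varshamov bound, $e^{cK}$ of them are $3\epsilon a$-separated in $L^2(\mu)$, with $\epsilon>0$ independent of $K$. If each were within $\epsilon a$ of a member of $\mathcal F\cup\pi_M\mathcal F$, then $\pi_a\mathcal F$ would contain $e^{cK}$ functions that are $\epsilon a$-separated. This is impossible when $K$ is a large multiple of $V$. For that $K$, we have $\epsilon a\ge c(W\log W)^{-s/d}$. $\Box$

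\medskip
\noindent{\bf Proof of Theorem \ref{thm:learn}.} Let $\mathcal N$ bound the covering numbers of $\pi_M\Sigma_N^0$ at radius $c/m$ in all empirical $L^1$ norms on $m$ points. The standard inequality for truncated least squares \cite[Theorem 11.4 and the proof of Theorem 11.5]{GKKW} states that, with $c$ and $C$ depending only on $M$,
$$\E\big[\|f_m-f_\rho\|_\rho^2\big]\le C\,\frac{1+\log\mathcal N}m+2\inf_{g\in\Sigma_N^0}\|g-f_\rho\|_\rho^2.$$
On $m$ points, the $N$ neurons have at most $(m+1)^{(D+1)N}$ joint patterns. For each pattern the outputs form a linear space of dimension at most $N$, whose truncation has covering number at most $(Cm)^{CN}$ by the packing bound above. Thus $\log\mathcal N\le CN\log m$. Theorem~\ref{thm:up}, Assumption~\ref{as2} and the choice of $N$ in (\ref{est}) now give, for large $m$,
$$\E\big[\|f_m-f_\rho\|_\rho^2\big]\le C\,\frac{N\log m}m+C(N\log N)^{-2s/d}\le Cm^{-\frac{2s}{2s+d}}.$$
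Bounded values of $m$ are absorbed into the constant.

For arbitrary $\X$, the map $\Phi$ is a diffeomorphism onto a fully curved manifold, by Proposition~\ref{prop:gen}(a). It preserves both assumptions up to constants, so the bound holds for $f_m^\Phi$.

For the converse, take $\rho_X=\mu$ and $y=f(x)$ with $f\in\mathcal H^s$. Theorem~\ref{thm:low} forces $(W\log W)^{-2s/d}\le Cm^{-2s/(2s+d)}$, and therefore $W\ge c\,m^{d/(2s+d)}/\log m$. $\Box$

\end{document}
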